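# Sharp Conditions on the Target Space of a Halpern Half-Space Algorithm for Split Common Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the geometry of the target space governs Li's Halpern algorithm, with summable anchor weights, for the split common fixed point problem of quasi-$\phi$-nonexpansive mappings. The target space is assumed to be uniformly smooth and strictly convex. We prove that the algorithm solves every problem with closed mappings and a solution set with nonempty interior if and only if this space has the Kadec–Klee property. Our counterexample shows that both of Li's convergence theorems need an additional hypothesis. Next, for normalized problems with a Hilbert domain, we find up to constants the largest number of iterations at which the residual in the target space is at least $\varepsilon$. This number is finite for every $\varepsilon$ if and only if the target space is uniformly convex. Finally, for $s\ge1$, it can be made $O(\varepsilon^{-2s})$ by renorming if and only if the target space has martingale type $p$ and martingale cotype $q$ with $q\le sp$. An application to split equilibrium problems and some examples are given.

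## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $A:E_1\to E_2$ be a bounded linear operator, and let $S$ and $T$ be self-mappings of $E_1$ and $E_2$, respectively. The split common fixed point problem asks for a point of
$$\Omega=\{x\in \operatorname{Fix}(S): Ax\in \operatorname{Fix}(T)\}.\tag{1}$$
We call $E_2$ the *target space*. Censor and Segal [1] introduced this problem as an extension of the split feasibility problem of Censor and Elfving [2]. In Hilbert spaces, it is solved by variants of Byrne's CQ algorithm [3], such as that of Moudafi [4]. López et al. [5] found step sizes for the CQ algorithm that do not involve $\|A\|$.

In Banach spaces, Schöpfer et al. [6] studied the split feasibility problem, and Ma et al. [7] combined it with a fixed point problem for a quasi-$\phi$-nonexpansive mapping. In 2021, Li [8] allowed both $S$ and $T$ to be quasi-$\phi$-nonexpansive. There, $E_1$ is 2-uniformly convex and 2-uniformly smooth, while $E_2$ is only uniformly smooth and strictly convex. Li's Halpern algorithm starts from $x_1\in E_1$ and computes
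$$\begin{cases}
w_n=TAx_n,\qquad Q_n=\{w\in E_2:\phi(w,w_n)\le\phi(w,Ax_n)\},\\
z_n=J_1^{-1}\big(J_1x_n-\gamma_nA^*J_2(I-P_{Q_n})Ax_n\big),\\
y_n=J_1^{-1}\big(\beta_nJ_1z_n+(1-\beta_n)J_1Sz_n\big),\\
x_{n+1}=J_1^{-1}\big(\alpha_nJ_1x_1+(1-\alpha_n)J_1y_n\big).
\end{cases}\tag{2}$$
Here $P_{Q_n}$ is the metric projection and
$$\gamma_n=\frac{\|(I-P_{Q_n})Ax_n\|^2}{2k^2\|A^*J_2(I-P_{Q_n})Ax_n\|^2},$$
with $\gamma_n=0$ if $Ax_n\in Q_n$. The constant $k$ is described in Lemma 3. The parameters satisfy
$$\{\alpha_n\},\{\beta_n\}\subset(0,1),\qquad \sum_n\alpha_n<\infty,\qquad \liminf_n\beta_n(1-\beta_n)>0.\tag{3}$$
Theorem 2 of [8] asserts strong convergence to a solution when the mappings are closed and $\Omega$ has nonempty interior.

The mapping $T$ enters (2) only through the half-space $Q_n$. In a Hilbert space, the distance from $Ax_n$ to $Q_n$ is half of the residual $\|Ax_n-TAx_n\|$. In a Banach space, $Q_n$ may pass very close to $Ax_n$ although the residual is large. This suggests the following question: *which target spaces make the half-space cut deeply enough for (2) to converge, and how fast does the residual then decrease?*

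In this paper, we answer this question for uniformly smooth and strictly convex target spaces under (3).

1. Algorithm (2) solves all problems with closed mappings and $\operatorname{int}\Omega\ne\emptyset$ if and only if $E_2$ has the Kadec–Klee property (Theorem 1).
2. Consider normalized problems in which $E_1$ is a Hilbert space and $\Omega$ contains a ball of small radius $r\ge0$. For small $\varepsilon$, the worst-case number of iterations with residual at least $\varepsilon$ has order $1/(\kappa(\kappa+r))$. Here $\kappa$ is the least depth of a cut with residual of order $\varepsilon$ (Theorem 2).
3. For $s\ge1$, some equivalent norm on $E_2$ makes this number $O(\varepsilon^{-2s})$ for $r=0$ if and only if $E_2$ has martingale type $p$ and cotype $q$ with $q\le sp$. The same criterion holds for the bound $O(\varepsilon^{-s})$ with a fixed small $r>0$ (Theorem 3).

The upper estimates follow known lines. They use the Fejér inequalities of [8] and combine the moduli of convexity and smoothness, as in the estimates of Björnestål [9] and Alber [10] for projections. The passage from martingale inequalities to a single good norm is due to Pisier [11] and, very recently, Fang et al. [12]. Our contribution consists of the converse statements. In particular, Theorem 3 recovers exact martingale inequalities from the speed of the algorithm, including at the critical exponent.

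## 2. Preliminaries

All spaces are real and nonzero, and $B_E$ is the closed unit ball of $E$. For a smooth space $E$ with normalized duality mapping $J$, let
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
We call $E$ *admissible* if it is uniformly smooth and strictly convex. In this case, $E$ is superreflexive and $E^*$ is uniformly convex and smooth. Moreover, $J$ is bijective and uniformly continuous on bounded sets, and $J^{-1}$ is norm-to-weak continuous. The functions $\phi(\cdot,y)$ and $\phi(x,J^{-1}(\cdot))$ are convex, and
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le2\langle x-y,Jx-Jy\rangle,\qquad \phi(x,y)=\phi_{E^*}(Jy,Jx).\tag{4}$$

A mapping $T$ is *quasi-$\phi$-nonexpansive* if $\operatorname{Fix}(T)\neq\emptyset$ and $\phi(u,Tx)\le\phi(u,x)$ for all $u\in\operatorname{Fix}(T)$ and $x\in E$. It is *closed* if its graph is closed. The mapping $I-T$ is *demiclosed at zero* if $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $Tx=x$. The space $E$ has the *Kadec–Klee property* if $x_j\rightharpoonup x$ and $\|x_j\|\to\|x\|$ imply $x_j\to x$.

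**Lemma 1** (see [13]). *Let $E$ be uniformly convex and smooth. If $\phi(x_j,y_j)\to0$ and one of the two sequences is bounded, then $x_j-y_j\to0$.*

We also apply this lemma in $E^*$. If $E$ is admissible, the same hypotheses give $Jx_j-Jy_j\to0$. Consequently,
$$x_j\to x,\quad \phi(x_j,y_j)\to0\quad\Longrightarrow\quad y_j\rightharpoonup x,\quad\|y_j\|\to\|x\|.\tag{5}$$

**Lemma 2** (see [10]). *Let $E$ be reflexive, smooth, and strictly convex.*

*(a) For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx=\operatorname{argmin}_{u\in K}\phi(u,x)$ satisfies $\phi(u,\Pi_Kx)\le\phi(u,x)-\phi(\Pi_Kx,x)$ for $u\in K$.*

*(b) If $E$ is $q$-uniformly convex, $q\ge2$, then for each $R$ there is $c>0$ such that $\phi(x,y)\ge c\|x-y\|^q$ for $x,y\in RB_E$.*

**Lemma 3** (see [14]). *Let $E_1$ be 2-uniformly convex and 2-uniformly smooth. There are $k,\mu>0$ such that, for $f,g\in E_1^*$ and $t\in[0,1]$,*
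$$\|f+g\|^2\le\|f\|^2+2\langle J_1^{-1}f,g\rangle+2k^2\|g\|^2,$$
$$\|tf+(1-t)g\|^2\le t\|f\|^2+(1-t)\|g\|^2-\mu t(1-t)\|f-g\|^2 .$$

We use this $k$ in (2), with $2k^2=1$ for a Hilbert space. In [8], $k$ is called the smoothness constant of $E_1$, but the proof there uses the inequality in $E_1^*$. The distinction does not affect our counterexamples, in which $E_1$ is Euclidean.

All martingales below have finite length and take finitely many values. We write $\Delta M_i=M_i-M_{i-1}$. A martingale is *dyadic* if each step equals $\pm h$ with equal probabilities, where $h$ depends on the past. A space has *martingale type* $p\in(1,2]$, respectively *martingale cotype* $q\in[2,\infty)$, if all martingales in it satisfy
$$\mathbb E\|M_n-M_0\|^p\le C\sum_i\mathbb E\|\Delta M_i\|^p,\qquad\text{respectively}\qquad\sum_i\mathbb E\|\Delta M_i\|^q\le C\,\mathbb E\|M_n\|^q .$$

**Lemma 4** (see [11]). *A Banach space has martingale type $p$ (cotype $q$) if and only if it has an equivalent $p$-uniformly smooth ($q$-uniformly convex) norm. It has martingale type $p$ if and only if its dual has martingale cotype $p/(p-1)$. Every superreflexive space has some martingale type $p>1$ and some martingale cotype $q<\infty$.*

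**Lemma 5** (see [12]). *If a Banach space has an equivalent $p$-uniformly smooth norm and an equivalent $q$-uniformly convex norm, then it has an equivalent norm with both properties.*

The next lemma is a form of Pisier's renorming argument. We include its proof.

**Lemma 6.** *Let $q>1$. Suppose that $\sum_i\mathbb E\|\Delta M_i\|^q\le C$ for all dyadic martingales in $B_Y$. Then $q\ge2$ and $Y$ has martingale cotype $q$.*

*Proof.* A simple random walk with step $1/n$ on a diameter of $B_Y$ gives $n^{2-q}\le C$, so $q\geq2$. Let $-g(x)$ be the supremum of the sums over dyadic martingales in $B_Y$ starting at $x$. Then $g$ is bounded and even, and
$$\tfrac12g(x+h)+\tfrac12g(x-h)-g(x)\ge\|h\|^q\qquad(x\pm h\in B_Y).$$
Hence $g$ is convex and Lipschitz on $\frac12B_Y$. The set $K=\{g\le g(0)+4^{-q}\}$ is a symmetric convex neighborhood of zero contained in $\frac14B_Y$. For $x,y\in K$, it contains the ball of radius $c\|x-y\|^q$ about $(x+y)/2$, where $c>0$ is fixed. Thus its gauge is $q$-uniformly convex. □

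For a superreflexive space $Y$, let $q(Y)\in[2,\infty)$ be the infimum of its martingale cotype exponents. This number is an isomorphic invariant, and adding a finite-dimensional summand does not change it.

## 3. Main Results

In this section, $E_1$ is 2-uniformly convex and 2-uniformly smooth, $E_2$ is admissible, $S$ and $T$ are quasi-$\phi$-nonexpansive, and $\Omega\ne\emptyset$. The sequences $\{\alpha_n\}$ and $\{\beta_n\}$ are fixed and satisfy (3).

For distinct points $x,y$ of an admissible space $E$, put
$$d(x,y)=\frac{\phi(x,y)}{2\|Jx-Jy\|},\qquad \nu(x,y)=\frac{Jx-Jy}{\|Jx-Jy\|}.$$
Since $\phi(w,y)-\phi(w,x)=\phi(x,y)-2\langle x-w,Jx-Jy\rangle$, we have
$$Q(x,y):=\{w:\phi(w,y)\le\phi(w,x)\}=\{w:\langle x-w,\nu(x,y)\rangle\ge d(x,y)\}.\tag{6}$$
Thus $d(x,y)$ is the distance from $x$ to $Q(x,y)$, and $J(x-P_{Q(x,y)}x)=d(x,y)\nu(x,y)$. We call $d(x,y)$ the *depth* of the cut and define
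$$\kappa(\varepsilon)=\inf\{d(x,y):\|x\|\le1,\ \|x-y\|\ge\varepsilon\}.$$
Note that $d(tx,ty)=t\,d(x,y)$ for $t>0$. Taking $x=0$ gives $\kappa(\varepsilon)\le\varepsilon/2$. By (4),
$$d(x,y)\ge\tfrac12\qquad\text{if }\|x\|\le1\text{ and }\|y\|\ge3.\tag{7}$$

**Lemma 7.** *Suppose that $\Omega$ contains the closed ball with center $\bar x$ and radius $r\ge0$. If $w_n\ne Ax_n$, put $d_n=d(Ax_n,w_n)$ and $\nu_n=\nu(Ax_n,w_n)$. Then $A^*\nu_n\neq0$ and*
$$J_1z_n=J_1x_n-\frac{\delta_n}{2k^2}e_n,\qquad\text{where }\ \delta_n=\frac{d_n}{\|A^*\nu_n\|},\quad e_n=\frac{A^*\nu_n}{\|A^*\nu_n\|}.\tag{8}$$
*If $w_n=Ax_n$, put $d_n=\delta_n=0$. For all $u\in\Omega$,*
$$\phi(u,x_{n+1})\le\alpha_n\phi(u,x_1)+(1-\alpha_n)\phi(u,x_n),\tag{9}$$
*and hence $\phi(u,x_n)\le\phi(u,x_1)$. Moreover,*
$$\sum_n(1-\alpha_n)\Big[\frac{\delta_n(\delta_n+2r)}{2k^2}+\mu\beta_n(1-\beta_n)\|J_1z_n-J_1Sz_n\|^2\Big]\le\Big(1+\sum_n\alpha_n\Big)\phi(\bar x,x_1).\tag{10}$$

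*Proof.* Let $w_n\neq Ax_n$. For $u\in\Omega$, we have $Au\in Q_n$, so (6) gives $\langle x_n-u,A^*\nu_n\rangle\ge d_n>0$. Hence $A^*\nu_n\neq0$, and substitution in (2) gives (8). Letting $u$ range over the ball, we obtain $\langle x_n-\bar x,e_n\rangle\ge\delta_n+r$. By Lemma 3,
$$\phi(\bar x,z_n)\le\phi(\bar x,x_n)-\frac{\delta_n}{k^2}\langle x_n-\bar x,e_n\rangle+\frac{\delta_n^2}{2k^2}\le\phi(\bar x,x_n)-\frac{\delta_n(\delta_n+2r)}{2k^2}.$$
The resulting bound also holds when $w_n=Ax_n$, since then $z_n=x_n$. Lemma 3 further gives
$$\phi(\bar x,y_n)\le\phi(\bar x,z_n)-\mu\beta_n(1-\beta_n)\|J_1z_n-J_1Sz_n\|^2.$$
Finally, $\phi(\bar x,x_{n+1})\le\alpha_n\phi(\bar x,x_1)+(1-\alpha_n)\phi(\bar x,y_n)$. Summation gives (10), and the case $\bar x=u$, $r=0$ gives (9). □

When $E_1$ is a Hilbert space, (8) says that $z_n$ is the projection of $x_n$ onto $A^{-1}Q_n$.

**Theorem 1.** *For an admissible space $E_2$, the following are equivalent:*

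*(a) $E_2$ has the Kadec–Klee property.*

*(b) For all $E_1$, $A$, and $x_1$, and all closed $S$ and $T$ with $\operatorname{int}\Omega\neq\emptyset$, the sequence (2) converges strongly to a point of $\Omega$.*

*If (a) fails, then (b) fails for a problem with $E_1=\mathbb R$, $S=I$, and $I-T$ demiclosed at zero.*

*Proof.* (a)⇒(b). Take $r>0$ in Lemma 7. We first repeat the interior argument of [8], which in Hilbert spaces is classical [15]. Apply (9) to $u=\bar x+rh$ and take the supremum over $\|h\|\le1$. This gives
$$2r\|J_1x_n-J_1x_{n+1}\|\le\phi(\bar x,x_n)-\phi(\bar x,x_{n+1})+C\alpha_n .$$
Hence $\{J_1x_n\}$ is a Cauchy sequence, and $x_n\to x^*$ for some $x^*$. By (8) and (10), $z_n\to x^*$ and $Sz_n\to x^*$, so $Sx^*=x^*$.

The sequence $\{w_n\}$ is bounded and $d_n\le\|A\|\delta_n\to0$. Therefore,
$$\phi(Ax_n,w_n)=2d_n\|J_2Ax_n-J_2w_n\|\to0.$$
By (5) and (a), $w_n\to Ax^*$. Since $T$ is closed, $TAx^*=Ax^*$.

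(b)⇒(a). Suppose that (a) fails, and write $J=J_2$.

*Step 1: a curve on the unit sphere.* There are $u_j\rightharpoonup a$ with $\|u_j\|\to\|a\|=1$ and $\|u_j-a\|\ge4\eta>0$. Let $f_j$ be a unit functional norming $u_j-a$. Passing to a subsequence, we may assume that $|\langle u_{j+1}-a,f_j\rangle|\le\eta/2$. For $u=(1-\lambda)u_j+\lambda u_{j+1}$ with $\lambda\in[0,1]$, we have
$$\|u-a\|\ge(1-\lambda)\|u_j-a\|-\tfrac\eta2,\qquad \|u-a\|\ge\lambda\|u_{j+1}-a\|-(1-\lambda)\|u_j-a\|.$$
Adding twice the first inequality to the second gives $\|u-a\|\ge\eta$. Thus the polygonal path $\Gamma(\tau)$, $\tau\ge1$, through the points $u_j$ converges weakly to $a$ and stays away from $a$.

As $\tau\to\infty$, we have $\|u\|\to1$ and $\phi(u,a)\to0$ uniformly for $u\in[a,\Gamma(\tau)]$. Hence also $Ju\to Ja$ uniformly. Choose a continuous $\chi:(0,\infty)\to[0,1]$ that equals $1$ on $(0,\frac18]$ and $0$ on $[\frac14,\infty)$. Let $c(t)$ be the normalization of $(1-\chi(t))a+\chi(t)\Gamma(\tau(t))$. Here $\tau(t)$ is continuous, is sufficiently large, and tends to infinity sufficiently fast as $t\to0$. We obtain a continuous curve on the unit sphere with
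$$c(t)=a\ \ (t\ge\tfrac14),\qquad \theta(t):=\langle a,Jc(t)\rangle\ge1-\tfrac{t^2}{4},$$
$$c(t)\rightharpoonup a\ \ (t\to0),\qquad\liminf_{t\to0}\|c(t)-a\|>0 .$$

*Step 2: the mapping.* For $v\in E_2$, put
$$m(v)=\langle a,Jv\rangle,\qquad t=\|v-a\|,\qquad g(v)=\min\{m(v)+t,\ \max(m(v),2)\}.$$
Define $Tv=g(v)c(t)$ for $v\neq a$, and $Ta=2a$. Let $\lambda\ge2$, and abbreviate $m=m(v)$ and $g=g(v)$. Note that $|m|\le\|v\|$.

If $t\ge\frac14$, then $Tv=ga$ with $g$ between $m$ and $\max(m,2)$. Hence
$$\phi(\lambda a,Tv)=(\lambda-g)^2\le(\lambda-m)^2\le\phi(\lambda a,v).$$
If $0<t<\frac14$, then $0<m\le\frac54$ and $g=m+t\le\frac32$. Hence
$$m(Tv)-m(v)=t-g(1-\theta(t))\ge\tfrac34t,\tag{11}$$
and
$$\phi(\lambda a,v)-\phi(\lambda a,Tv)\ge m^2-g^2+3t=t(3-2m-t)>0.$$
Also $\phi(\lambda a,Ta)\le\phi(\lambda a,a)$. A fixed point must therefore have $t\geq\frac14$, lie on $\mathbb Ra$, and satisfy $g=m$. It follows that $\operatorname{Fix}(T)=[2,\infty)a$ and that $T$ is quasi-$\phi$-nonexpansive.

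The mapping $T$ is continuous off $a$. If $v_j\to a$ and $v_j\ne a$, then $Tv_j\rightharpoonup a$ while $Tv_j$ stays away from $a$. Thus $\{Tv_j\}$ has no norm-convergent subsequence, and $T$ is closed.

Suppose that $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$. Then $v_j\neq a$ eventually, and $m(Tv_j)-m(v_j)\to0$. By (11), a subsequence with $\|v_j-a\|<\frac14$ would satisfy $v_j\to a$ and $Tv_j\to a$, which is impossible. Hence $\|v_j-a\|\ge\frac14$ and $Tv_j\in\mathbb Ra$ eventually. It follows that $v_j\to v\neq a$ in norm, so $Tv=v$. Thus $I-T$ is demiclosed at zero.

*Step 3: the iterates.* Let $E_1=\mathbb R$, $A\lambda=\lambda a$, $S=I$, and $x_1=\frac12$. Then $\Omega=[2,\infty)$. If $x_n\in(0,1)$ and $t=1-x_n$, then $w_n=c(t)$ and $A^{-1}Q_n=[z_n,\infty)$, where
$$x_n<z_n=\frac{1-x_n^2}{2(\theta(t)-x_n)}\le\frac{t(2-t)}{2t-t^2/2}<1 .$$
Since $y_n=z_n$, we get $x_{n+1}\in(0,1)$. All the iterates remain at distance at least $1$ from $\Omega$. □

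*Remark 1.* The nonconvex combination algorithm of [8] replaces the last line of (2) by
$$x_{n+1}=J_1^{-1}\big(\alpha_n(1-\tau_n)J_1x_n+(1-\alpha_n)J_1y_n\big),\qquad \alpha_n,\tau_n\in(0,1).$$
In Step 3, its iterates also remain in $(0,1)$. Admissible spaces without the Kadec–Klee property exist (Example 1), so Theorems 1 and 2 of [8] are false as stated. The gap occurs in formula (48) of [8], where Lemma 1 is applied to $E_2$ without uniform convexity.

We now count iterations. The lower bound uses the following interpolation lemma.

**Lemma 8.** *Let $E$ be admissible, let $K\subset E$ be nonempty, compact, and convex, and let $a_1,\dots,a_m$ be distinct points. Suppose that $\phi(u,a_i')<\phi(u,a_i)$ for all $u\in K$ and all $i$. Then there is a closed quasi-$\phi$-nonexpansive mapping $T$ such that $\operatorname{Fix}(T)=K$, $Ta_i=a_i'$ for all $i$, and $I-T$ is demiclosed at zero.*

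*Proof.* By compactness, there are $\eta>0$ and disjoint balls $B_i$ about $a_i$ such that $\phi(u,a_i')\le\phi(u,x)-\eta$ for $u\in K$ and $x\in B_i$. These balls miss $K$. Choose continuous $\chi_i:E\to[0,1]$ that vanish off $B_i$ and satisfy $\chi_i(a_i)=1$. Define $T$ by
$$JTx=\sum_i\chi_i(x)Ja_i'+\Big(1-\sum_i\chi_i(x)\Big)J\Pi_Kx .$$
Convexity and Lemma 2(a) give
$$\phi(u,Tx)\le\phi(u,x)-\min\{\eta,\phi(\Pi_Kx,x)\}\qquad(u\in K).$$
So $T$ is quasi-$\phi$-nonexpansive with $\operatorname{Fix}(T)=K$. Since $K$ is compact, $\Pi_K$ is continuous. Hence $JT$ is continuous and $T$ is closed.

If $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, the last inequality gives $\phi(\Pi_Kx_j,x_j)\to0$. A subsequence of $\{\Pi_Kx_j\}$ converges to some $u\in K$, and (5) gives $x=u$. □

For $r\ge0$, call a problem *$r$-normalized* if:

- $E_1$ is a Hilbert space, $\|A\|\le1$, and $\|x_1\|\le1$;
- $S$ and $T$ are closed, and $I-S$ and $I-T$ are demiclosed at zero;
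- $\Omega$ contains a closed ball of radius $r$ centered in $B_{E_1}$.

Let $N_r(\varepsilon)$ be the supremum of $\#\{n:\|Ax_n-TAx_n\|\ge\varepsilon\}$ over all such problems with target space $E_2$.

**Theorem 2.** *There are $c_0,c,C>0$, depending only on $\{\alpha_n\}$ and $\{\beta_n\}$, such that for every admissible $E_2$, every $0<\varepsilon\le c_0$, and every $0\le r\le c_0$,*
$$\frac{c}{\kappa(4\varepsilon)\,\big(\kappa(4\varepsilon)+r\big)}\ \le\ N_r(\varepsilon)\ \le\ \frac{C}{\kappa(\varepsilon/3)\,\big(\kappa(\varepsilon/3)+r\big)},\tag{12}$$
*where division by zero gives $+\infty$. The lower bound holds already for $E_1=\mathbb R^3$.*

*Proof.* By Lemma 7, $\phi(\bar x,x_n)\le4$, so $\|Ax_n\|\le3$. If $\|Ax_n-w_n\|\ge\varepsilon$, then $\delta_n\ge d_n\ge3\kappa(\varepsilon/3)$. Since $\sup_n\alpha_n<1$, the upper bound follows from (10).

For the lower bound, we construct a problem in which $S$ cancels the effect of each cut on $Ax_n$. Put
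$$L=\sup_n(1-\beta_n)^{-1},\qquad M=40L,\qquad c_0=1/(240L).$$
Take any $t>0$ with $\kappa(4\varepsilon)\le t\le2\varepsilon$. By homogeneity, there are $a,a'\in E_2$ with
$$\|a\|\le\tfrac14,\qquad\|a-a'\|\ge\varepsilon,\qquad d:=d(a,a')\le t/2 .$$
Let $\nu=\nu(a,a')$, and define
$$A(\xi_1,\xi_2,\xi_3)=2\xi_1a+\tfrac12\xi_2J_2^{-1}\nu,\qquad x_1=(\tfrac12,0,0),\qquad f=(0,0,1).$$
Then $\|A\|\le1$, $Ax_1=a$, $Af=0$, and $\|A^*\nu\|\ge\frac12$. Put
$$e=A^*\nu/\|A^*\nu\|,\qquad \delta=d/\|A^*\nu\|\le t,\qquad\rho=\delta+r .$$
Then $e\perp f$ and $2M\rho\le1$.

Let $K$ be the closed ball of radius $r$ about $\bar x=x_1-2\rho e+\frac12f$. Note that $\|\bar x\|\le1$. For $u\in K$, we have $\langle x_1-u,e\rangle\ge2\delta$, that is, $\langle a-Au,\nu\rangle\ge2d$. Hence $\phi(Au,a')<\phi(Au,a)$. Lemma 8 provides $T$ with $\operatorname{Fix}(T)=A(K)$ and $Ta=a'$.

Let $m=\lceil1/(8M\rho\delta)\rceil$ and $h_1=0$. For $n\le m$, choose $\sigma_n\in[M\rho\delta,2M\rho\delta]$ so that
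$$h_{n+1}:=(1-\alpha_n)(h_n+\sigma_n)$$
differs from $h_1,\dots,h_n$. Then $\sigma_n\le\delta$ and $0\le h_n\le\frac14$ for $n\le m$. Put
$$\zeta_n=x_1+h_nf-\delta e,\qquad g_n=\delta e+\sigma_nf,\qquad\zeta_n'=\zeta_n+\frac{g_n}{1-\beta_n}.$$
For $u\in K$,
$$\langle u-\zeta_n,g_n\rangle\ge-2\rho\delta+\frac{\sigma_n}4-r(\delta+\sigma_n)\ge\frac{\sigma_n}8-3\rho\delta\ge2L\rho\delta\ge\frac{\|g_n\|^2}{1-\beta_n}.$$
Therefore, $\|\zeta_n'-u\|<\|\zeta_n-u\|$. The points $\zeta_n$ are distinct, so Lemma 8 provides $S$ with $\operatorname{Fix}(S)=K$ and $S\zeta_n=\zeta_n'$ for $n\le m$. Thus $\Omega=K$, and the problem is $r$-normalized.

If $n\le m$ and $x_n=x_1+h_nf$, then $Ax_n=a$ and $w_n=a'$. By (8) and (2),
$$z_n=\zeta_n,\qquad y_n=x_n+\sigma_nf,\qquad x_{n+1}=x_1+h_{n+1}f .$$
By induction, each of the first $m$ residuals equals $\|a-a'\|\geq\varepsilon$. Hence $N_r(\varepsilon)\ge1/(8Mt(t+r))$. Letting $t$ decrease to $\kappa(4\varepsilon)$ completes the proof. □

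The proof also shows that the upper bound, multiplied by $2k^2$, holds for every $E_1$ allowed in this section.

**Corollary 1.** *Let $E_2$ be admissible and $0\le r\le c_0$. Then $N_r(\varepsilon)<\infty$ for every $\varepsilon>0$ if and only if $E_2$ is uniformly convex.*

*Proof.* By Theorem 2, the first condition means that $\kappa$ is positive on $(0,\infty)$. Suppose that $E_2$ is uniformly convex, $\|x_j\|\le1$, and $d(x_j,y_j)\to0$. By (7), $\{y_j\}$ is bounded, so $\phi(x_j,y_j)\to0$. Lemma 1 gives $x_j-y_j\to0$, and hence $\kappa>0$.

Otherwise, there are unit vectors with $\|x_j-y_j\|\ge2\varepsilon>0$ and $\|x_j+y_j\|\to2$. Uniform smoothness gives $Jx_j-Jy_j\to0$. For $0<\eta<\min\{\varepsilon,1\}$, it follows that $d(x_j,(1-\eta)y_j)\to\eta/2$. Thus $\kappa(\varepsilon)=0$. □

We next determine how much can be gained by renorming. Two lemmas are needed. The first turns deep cuts into an inequality for a saddle function.

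**Lemma 9.** *Let $E$ be admissible, let $s\ge1$, and suppose that $\kappa(\varepsilon)\ge c\varepsilon^s$ on $(0,1]$ for some $c>0$. Let $U,W$ be nonzero closed subspaces such that $\max\{\|u\|,\|w\|\}\le3\|u+w\|$ for $u\in U$ and $w\in W$. Define*
$$G(u,v)=\min_{w\in W}\Big\{\tfrac12\|u+w\|^2-\langle w,v\rangle\Big\},\qquad u\in B_U,\ v\in B_{W^*}.$$
*Then $|G|\le5$. If $u'\in B_U$ and $v'\in B_{W^*}$ are finitely valued random vectors with means $u$ and $v$, then*
$$c_1\,\mathbb E\|u'-u\|^s\ \mathbb E\|v'-v\|\le\mathbb EG(u',v)-\mathbb EG(u,v'),\tag{13}$$
*where $c_1>0$ depends only on $c$ and $s$.*

*Proof.* Put $D=\phi/2$. By homogeneity, there is $c'>0$ such that
$$D(z,y)\ge c'\|z-y\|^s\|Jz-Jy\|\qquad(y,z\in11B_E).$$
We claim that, for a sufficiently small $c''>0$,
$$D\Big(\frac{x+y}2+h,\,y\Big)\le D(x,y)\qquad\text{if }x,y\in7B_E\text{ and }\|h\|\le c''\|x-y\|^s.\tag{14}$$
We may assume that $x\neq y$, and that $c''$ is so small that $\|h\|\le\|x-y\|/4$. Then $z=(x+y)/2+h$ satisfies $\|z\|\le11$ and $\|z-y\|\ge\|x-y\|/4$. If $D(z,y)>D(x,y)$, convexity gives $\langle x-z,Jz-Jy\rangle<0$. Since $x-z=z-y-2h$, we obtain from (4)
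$$D(z,y)\le\langle z-y,Jz-Jy\rangle<2\|h\|\,\|Jz-Jy\|.$$
Hence $c'4^{-s}\|x-y\|^s<2\|h\|$. This is impossible if $c''\le c'4^{-s}/2$, which proves (14).

The minimum defining $G$ is attained by reflexivity. If $w$ is a minimizer and $y=u+w$, then
$$\tfrac12\|y\|^2-3\|y\|\le G(u,v)\le\tfrac12.$$
Thus $|G|\le5$ and $\|y\|\le7$. Optimality gives $(Jy)|_W=v$.

Let $y'=u'+w'$ be the corresponding point for $(u',v)$. Then
$$D(y',y)=G(u',v)-G(u,v)-\langle u'-u,Jy\rangle .$$
Put $\rho=c''\,\mathbb E\|y'-y\|^s$ and $\bar w=(w+\mathbb Ew')/2$. For a unit vector $b\in W$, apply (14) with $x=y'$ and $h=c''\|y'-y\|^sb$. Taking expectations and using the convexity of $D(\cdot,y)$, we obtain
$$D(u+\bar w+\rho b,\,y)\le\mathbb EG(u',v)-G(u,v).$$
Since $(Jy)|_W=v$, this is equivalent to
$$\tfrac12\|u+\bar w+\rho b\|^2-\langle\bar w+\rho b,v\rangle\le\mathbb EG(u',v).$$
Now use $\bar w+\rho b$ as a competitor in $G(u,v')$ and optimize over $b$. For each value of $v'$, we get
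$$G(u,v')\le\mathbb EG(u',v)-\langle\bar w,v'-v\rangle-\rho\|v'-v\|.$$
Taking expectations proves (13), because $\rho\ge c''3^{-s}\mathbb E\|u'-u\|^s$. □

The second lemma finds one random point that witnesses the cotype index at many scales simultaneously. It is a martingale counterpart of the local structure found by Maurey and Pisier [16]. Its constants do not depend on the number of scales, which is what allows us to reach the critical exponent.

**Lemma 10.** *Let $Y$ be superreflexive, let $q=q(Y)$, and let $\ell\in\mathbb N$. There are finitely valued random vectors $v$ and $v_\lambda$ in $B_Y$, for $\lambda\in\{1,2^{-1},\dots,2^{-\ell}\}$, such that*
$$\mathbb E(v_\lambda\mid v)=v,\qquad\mathbb E\|v_\lambda-v\|\ge\frac{\lambda}{320},\qquad|\mathbb E\psi(v_\lambda)-\mathbb E\psi(v)|\le\lambda^q\sup|\psi|\tag{15}$$
*for every bounded function $\psi:B_Y\to\mathbb R$.*

*Proof.* For $0<\theta\le1$, let $L(\theta)$ be the supremum of $\mathbb E\#\{i:\|\Delta M_i\|\ge\theta\}$ over all martingales in $B_Y$. By Lemma 4, $1\le L(\theta)<\infty$.

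*Step 1: a local estimate.* Let $-g(x)$ be the same supremum over martingales starting at $x\in B_Y$. Then $-L(\theta)\le g\le0$. Adding an initial two-point step shows that $g$ is convex and that
$$g(x)+g(y)-2g\Big(\frac{x+y}2\Big)\ge2\qquad\text{if }\|x-y\|\ge2\theta .$$
On $\frac12B_Y$, the function $g$ is $2L(\theta)$-Lipschitz. Extend this restriction to a convex $2L(\theta)$-Lipschitz function $\tilde g$ on $Y$. For $f\in\partial\tilde g(x)$, the quantity $\tilde g(y)-\tilde g(x)-\langle y-x,f\rangle$ is nonnegative. It is at least $2$ when $x,y\in\frac12B_Y$ and $\|x-y\|\ge2\theta$.

Let $M$ be a martingale starting at $0$ with final value $M_\infty$. Let $\lambda>0$, and let $Z$ count the steps of norm at least $\theta\lambda$. Summing the increments of $\tilde g$ along $2M/\lambda$ gives
$$\mathbb E\big[Z\,\mathbf 1_{\{\max_i\|M_i\|\le\lambda/4\}}\big]\le2L(\theta)\,\mathbb E\|M_\infty\|/\lambda .$$
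If $Z\le m$ on every path, Doob's maximal inequality therefore yields
$$\mathbb EZ\le4\big(m+L(\theta)\big)\,\mathbb E\|M_\infty\|/\lambda.\tag{16}$$

*Step 2: an extremal scale.* Choose $t\in(1,q)$ such that $\lambda^t\le2\lambda^q$ on $[2^{-\ell},1]$. The sequence $2^{-jt}L(2^{-j})$ is unbounded. Otherwise, summing over dyadic step sizes would give the hypothesis of Lemma 6 with an exponent in $(t,q)$.

Hence there is $\varepsilon=2^{-j}\le2^{-\ell}$ at which this sequence is at least as large as all its earlier terms. Put $L=L(\varepsilon)$. For the values of $\lambda$ in the statement,
$$1\le L(\varepsilon/\lambda)\le\lambda^tL.\tag{17}$$

*Step 3: a random time.* Choose a martingale $M$ in $B_Y$ whose number $Z$ of steps of norm at least $\varepsilon$ satisfies $\mathbb EZ\ge L/2$. Call these steps *large*. Let $\tau_j$ be the time of the $j$th large step, or the final time if there is no such step. Set $\tau_j=0$ for $j\le0$, and put $X_j=M_{\tau_j}$ and $n=\lceil4L\rceil$. Conditioning at $\tau_n$ gives
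$$\mathbb E(Z-n)_+\le L\,\mathbb P(Z\ge n)\le L^2/n\le L/4 .$$
Thus $\mathbb E\min\{Z,n\}\ge L/4\ge n/20$.

Fix $\lambda$ and put $m=\lceil\lambda^tL\rceil$. Then $m\le n$, and (17) gives $m\le2\lambda^tL$. Let $Z_j\le m$ count the large steps in $(\tau_j,\tau_{j+m}]$. Apply (16), with $\theta=\varepsilon/\lambda$, to the martingale $(M_{i\wedge\tau_{j+m}}-M_{i\wedge\tau_j})_i$. By (17),
$$\mathbb EZ_j\le8m\,\mathbb E\|X_{j+m}-X_j\|/\lambda .$$
Each of the first $\min\{Z,n\}$ large steps is counted $m$ times in $\sum_{j=-n}^{n-1}Z_j$. Therefore,
$$\sum_{j=-n}^{n-1}\mathbb E\|X_{j+m}-X_j\|\ge\frac{\lambda n}{160}.$$

Let $I$ be uniform on $\{-n,\dots,n-1\}$ and independent of $M$. Put $v=X_I$ and $v_\lambda=X_{I+m}$. The vector $v$ does not depend on $\lambda$. Optional stopping and the last inequality give the first two assertions in (15). Cancellation of the common terms gives
$$|\mathbb E\psi(v_\lambda)-\mathbb E\psi(v)|\le\frac mn\sup|\psi|\le\tfrac12\lambda^t\sup|\psi|\le\lambda^q\sup|\psi|. \qquad\square$$

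**Theorem 3.** *Let $E$ be a Banach space, let $s\ge1$, and let $0<r\le c_0$. The following are equivalent:*

*(a) $E$ has an equivalent admissible norm for which $N_0(\varepsilon)=O(\varepsilon^{-2s})$ as $\varepsilon\to0$.*

*(b) $E$ has an equivalent admissible norm for which $N_r(\varepsilon)=O(\varepsilon^{-s})$ as $\varepsilon\to0$.*

*(c) $E$ has an equivalent admissible norm for which $\kappa(\varepsilon)\ge c\varepsilon^s$ on $(0,1]$, for some $c>0$.*

*(d) $E$ has martingale type $p$ and martingale cotype $q$ for some $1<p\le2\le q<\infty$ with $q\le sp$.*

*Proof.* By Theorem 2, the estimates in (a), (b), and (c) are equivalent for each admissible norm.

(d)⇒(c). By Lemmas 4 and 5, we may assume that $E$ is $p$-uniformly smooth and $q$-uniformly convex. Put $p'=p/(p-1)$. Applying Lemma 2(b) in $E$ and in $E^*$, we obtain on bounded sets
$$\phi(x,y)=\phi(x,y)^{1/p}\phi(x,y)^{1/p'}\ge c\,\|x-y\|^{q/p}\,\|Jx-Jy\|.\tag{18}$$
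Together with (7), this proves (c).

(c)⇒(d). We may assume that $E$ is infinite-dimensional and carries the norm in (c). Put
$$q_0=q(E),\qquad q_*=q(E^*),\qquad p_0=q_*/(q_*-1).$$
We use the following elementary fact twice. If $b>a>0$ and $c_2,t\in(0,1]$, then the largest $\lambda=2^{-j}$ with $10\lambda^{b-a}\le c_2t$ satisfies
$$c_2t\lambda^a-5\lambda^b\ge c_3t^{b/(b-a)},\tag{19}$$
where $c_3>0$ depends only on $a$, $b$, and $c_2$.

*Step 1: $E$ has martingale cotype $sp_0$.* Take a dyadic martingale $M$ in $B_E$, and let $U$ be a nonzero finite-dimensional subspace containing its values. Choose finitely many unit functionals that norm $U$ within a factor of $2$, and let $W$ be their common kernel. Then $\|u\|\le2\|u+w\|$ and $\|w\|\le3\|u+w\|$, so Lemma 9 applies. Since $W$ has finite codimension, $q(W^*)=q_*$.

Take $v$ and $v_\lambda$ from Lemma 10 in $W^*$, and put $g(u)=\mathbb EG(u,v)$. Apply (13) conditionally on $v$, with $u'=u\pm h$ and $v'=v_\lambda$. By (15), whenever $u\pm h\in B_U$,
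$$\tfrac12g(u+h)+\tfrac12g(u-h)-g(u)\ge c_2\|h\|^s\lambda-5\lambda^{q_*}.$$
The martingale has only finitely many nonzero steps $h$. Choose $\ell$ in Lemma 10 large enough to contain the value of $\lambda$ required by (19) for each of them. The right side can then be replaced by $c_3\|h\|^{sp_0}$. Summing along $M$ gives
$$c_3\sum_i\mathbb E\|\Delta M_i\|^{sp_0}\le2\sup|g|\le10 .$$
The constant $c_3$ does not depend on $M$, $U$, $W$, or $\ell$. Lemma 6 proves the assertion. In particular, $q_0\le sp_0$.

*Step 2: if $q_0>s$, then $E^*$ has martingale cotype $q_0/(q_0-s)$.* Take a dyadic martingale $M$ in $B_{E^*}$. Choose a nonzero finite-dimensional $W\subset E$ such that $\|f|_W\|\ge\|f\|/2$ for every value $f$ of its steps. As in Step 1, choose a finite-codimensional $U$ for which Lemma 9 applies. Then $q(U)=q_0$.

Take $u$ and $u_\lambda$ from Lemma 10 in $U$, and put $g(v)=-\mathbb EG(u,v)$. Apply (13) conditionally on $u$, with $u'=u_\lambda$ and $v'=v\pm\xi$. By (15) and Jensen's inequality, whenever $v\pm\xi\in B_{W^*}$,
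$$\tfrac12g(v+\xi)+\tfrac12g(v-\xi)-g(v)\ge c_2\|\xi\|\lambda^s-5\lambda^{q_0}.$$
Choose $\ell$ large, use (19), and sum along the martingale $M|_W$. This bounds $\sum_i\mathbb E\|\Delta M_i\|^{q_0/(q_0-s)}$ independently of $M$. Lemma 6 proves the assertion.

*Step 3.* If $q_0<sp_0$, choose $q>q_0$ and $p\in(1,p_0)$ with $q\le sp$. By the definitions of $q_0$ and $p_0$ and by Lemma 4, $E$ has martingale cotype $q$ and martingale type $p$.

If $q_0=sp_0$, then Step 1 gives martingale cotype $q_0$. Moreover, $q_0>s$ and $q_0/(q_0-s)=p_0/(p_0-1)$. Step 2 and Lemma 4 therefore give martingale type $p_0$. In both cases, (d) holds. □

*Remark 2.* Lemma 5 is used only in the implication (d)⇒(c). For $s=1$, Theorem 3 and Kwapień's theorem [17] show that the Hilbert space bound $N_0(\varepsilon)=O(\varepsilon^{-2})$ can be reached by renorming exactly when the target space is isomorphic to a Hilbert space.

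## 4. Application

In this section, we consider the split equilibrium problem. For $i=1,2$, let $f_i:E_i\times E_i\to\mathbb R$ satisfy the following conditions:

- $f_i(x,x)=0$ and $f_i(x,y)+f_i(y,x)\le0$;
- $\limsup_{t\downarrow0}f_i(tz+(1-t)x,y)\le f_i(x,y)$;
- $f_i(x,\cdot)$ is convex and lower semicontinuous.

Put $\operatorname{EP}(f_i)=\{x:f_i(x,y)\ge0\text{ for all }y\}$. The solution set is
$$\Lambda=\{x\in \operatorname{EP}(f_1):Ax\in \operatorname{EP}(f_2)\}.$$
For an admissible norm, the resolvent $R_ix$ is the unique $z$ such that
$$f_i(z,y)+\langle y-z,J_iz-J_ix\rangle\ge0\qquad\text{for all }y.$$
When $\operatorname{EP}(f_i)\neq\emptyset$, the resolvent is quasi-$\phi$-nonexpansive with fixed point set $\operatorname{EP}(f_i)$ [18], and $I-R_i$ is demiclosed at zero [8, Lemma 14]. Neither $\Lambda$ nor the conditions on $f_2$ change under renorming. We may therefore choose the norm of $E_2$ before forming $R_2$.

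**Theorem 4.** *Let $E_1$ be 2-uniformly convex and 2-uniformly smooth, let $E_2$ have martingale type $p$ and martingale cotype $q$, and let $\Lambda\ne\emptyset$. Give $E_2$ the norm of Lemma 5, and run (2) with $S=R_1$ and $T=R_2$ under (3). Then*
$$\sum_n\|Ax_n-R_2Ax_n\|^{2q/p}<\infty .$$
*If $\Lambda$ has nonempty interior, then the exponent can be replaced by $q/p$, and $\{x_n\}$ converges strongly to a point of $\Lambda$.*

*Proof.* The sequences $\{Ax_n\}$ and $\{w_n\}$ are bounded, so (18) gives
$$\|Ax_n-w_n\|^{q/p}\le Cd_n\le C\|A\|\delta_n.$$
Both summability statements follow from (10). The new norm is uniformly convex and hence has the Kadec–Klee property. The proof of Theorem 1 uses closedness only for sequences $u_n\to u$ whose images also converge to $u$. Demiclosedness suffices for such sequences, so that proof gives the last assertion. □

## 5. Examples

We first show that the counterexample of Theorem 1 occurs in a renorming of Hilbert space.

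*Example 1.* On $\ell_2$, with unit vectors $e_j$, define the strictly convex equivalent norm
$$|x|^2=\max\Big\{x_1^2,\sum_{i\ge2}x_i^2\Big\}+\sum_{i\ge1}4^{-i}x_i^2 .$$
Let $E_2$ have unit ball $\{|x|\le1\}+B_{\ell_2}$. Its dual norm is $|\cdot|^*+\|\cdot\|_2$, which is smooth and uniformly convex. Thus $E_2$ is admissible.

The points $u_j=e_1+(e_1+e_j)/|e_1+e_j|$, $j\ge2$, lie in $B_{E_2}$ and converge weakly to $u=(1+2/\sqrt5)e_1$. The point $u$ maximizes the first coordinate on $B_{E_2}$, so $\|u\|=1$ and $\|u_j\|\to1$. However, $\|u_j-u\|_2\to2/\sqrt5$. Hence $E_2$ fails the Kadec–Klee property.

*Example 2.* Let $E_2=\ell_t$ or $L_t[0,1]$, where $1<t<\infty$. The optimal type and cotype exponents are $\min\{t,2\}$ and $\max\{t,2\}$, and the usual norm attains both. By (18) and Theorem 2,
$$N_0(\varepsilon)=O\big(\varepsilon^{-\max\{t,\,4/t\}}\big).$$
By Theorem 3, no equivalent admissible norm gives a smaller exponent. For instance, the exponent for $L_{4/3}$ is $3$, although this space is 2-uniformly convex.

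The last example shows that the critical exponent carries more information than the indices $q(E)$ and $q(E^*)$.

*Example 3.* Choose $t_n\in[\frac32,2)$ with $t_n\to2$ and $n^{1/t_n-1/2}\to\infty$, and put
$$E=\ell_4\oplus\Big(\sum_n\ell_{t_n}^n\Big)_{\ell_2}.$$
Uniform power-type estimates pass to $\ell_2$-sums [19]. Hence $E$ has martingale cotype $4$ and every martingale type $p<2$. It has no smaller cotype, and the spaces $\ell^n_{t_n}$ prevent type $2$.

Thus $E$ and $\ell_4$ have the same two indices. By Theorem 3, for each $\eta>0$, the space $E$ has an equivalent admissible norm with $N_0(\varepsilon)=O(\varepsilon^{-4-\eta})$. It has none with $N_0(\varepsilon)=O(\varepsilon^{-4})$, whereas the usual norm of $\ell_4$ achieves this bound.

## 6. Conclusion

We studied the half-space step of algorithm (2) under (3), for uniformly smooth and strictly convex target spaces. Convergence for all problems with closed mappings and a solution set with nonempty interior is equivalent to the Kadec–Klee property. Uniform iteration bounds on normalized problems are equivalent to uniform convexity. The power bounds attainable by renorming are described exactly by martingale type and cotype.

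The lower bounds concern algorithm (2) on the class of quasi-$\phi$-nonexpansive mappings. We do not claim them for other algorithms or for resolvents alone. For the nonconvex combination algorithm of [8], we have shown that the Kadec–Klee property is necessary, but we have not determined the exact condition.
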